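\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\C}{\mathbb{C}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ct}{\mathsf{H}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Active Regression via a Least-Squares Martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen and Price on active linear
regression. Given an $n\times d$ matrix $X$, one can select and weight
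$O(d/\eps)$ of its rows so that, for every label vector $y$, the least
squares solution $\wt\beta$ on those rows satisfies
\[
  \E\big[\|X\wt\beta-y\|^2\big]\le(1+\eps)\min_\beta\|X\beta-y\|^2 .
\]
Previous proofs control the spectrum of the sample with a barrier
potential. Ours needs no barrier and no eigenvalue estimate. We visit each
row once, and delete or reweight it so that the least squares solution is a
martingale. One second-moment inequality then bounds both the error and the
number of labels. The same proof gives an exactly unbiased estimator that
uses at most $d/\eps+4d$ labels in expectation. We also recover the result
of Chen and Price for unknown distributions.
\end{abstract}

\section{Introduction}

We consider least squares regression when the data points are free and the
labels are expensive. Chen and Price~\cite{CP19} showed that
$\Theta(d/\eps)$ labels are necessary and sufficient for a
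$(1+\eps)$-approximation in dimension $d$, with no assumption on the noise.
The purpose of this paper is to derive their upper bound from the
Sherman--Morrison formula and a variance calculation.

\paragraph{Regression on a Fixed Set of Points.}
Let $X$ be a real or complex $n\times d$ matrix. An algorithm reads $X$ and
chooses a nonnegative diagonal matrix $W_S$ with support $S\subseteq[n]$.
For a vector $y$ of $n$ labels, set
\[
  \beta^*\in\argmin_\beta\|X\beta-y\|
  \qquad\text{and}\qquad
  \wt\beta\in\argmin_\beta\|W_SX\beta-W_Sy\| .
\]
Only the labels in $S$ are needed to compute $\wt\beta$. The following is
the main theorem of~\cite{CP19}, with explicit constants and running time.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $X$ and $\eps\in(0,1]$, runs in
expected time $O(nd^2)$ and always outputs a matrix $W_S$ with
$|S|\le 4d/\eps+8d$. For every fixed $y$,
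\begin{equation}\label{eq:goal}
  \E\big[\|X\wt\beta-X\beta^*\|^2\big]\le\eps\cdot\|X\beta^*-y\|^2 .
\end{equation}
Consequently $\|X\wt\beta-y\|\le(1+50\eps)\cdot\|X\beta^*-y\|$ with
probability at least $0.99$.
\end{theorem}

We obtain it by Markov's inequality from a version that bounds the number
of labels in expectation. In that version the estimator is also unbiased.

\begin{theorem}\label{thm:unbiased}
There is a randomized algorithm that, given $X$ and $\eps\in(0,1]$, runs in
time $O(nd^2)$ and outputs a matrix $W_S$ with $\E[|S|]\le d/\eps+4d$. For
every fixed $y$, it satisfies \eqref{eq:goal} and
$\E[X\wt\beta]=X\beta^*$.
\end{theorem}

\paragraph{Generalization to Fresh Samples.}
Now let $\FF$ be a $d$-dimensional linear family of functions from a domain
$G$ to $\C$. Pairs $(t,y)\in G\times\C$ come from an unknown distribution
with $\E[|y|^2]<\infty$. Write $D$ for the distribution of $t$ and
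$\|h\|_D^2=\E_{t\sim D}[|h(t)|^2]$. Let $f^*$ minimize the risk
$\E[|y-f(t)|^2]$ over $f\in\FF$, and let $\sigma^2$ be the minimum value.
The second theorem of~\cite{CP19} follows from Theorem~\ref{thm:main} and
the matrix Chernoff bound.

\begin{theorem}\label{thm:unknown}
Suppose that $|h(t)|^2\le K\|h\|_D^2$ for all $h\in\FF$ and $t\in G$. For
$\eps\in(0,1]$ and $\delta\in(0,1/2]$, there is an efficient algorithm that
draws $n=O(K\log\frac d\delta+\frac K\eps)$ unlabeled points
$t_1,\dots,t_n$ from $D$, asks for $O(d/\eps)$ of their labels, and outputs
$\wt f\in\FF$ with
\[
  \E\big[\|\wt f-f^*\|_D^2\bigm|\EE\big]\le\eps\sigma^2 .
\]
Here $\EE$ is the event that
$\frac34\|h\|_D^2\le\frac1n\sum_{i}|h(t_i)|^2\le\frac54\|h\|_D^2$ for all
$h\in\FF$, and $\Pr[\EE]\ge1-\delta$.
\end{theorem}

\subsection{Related Work}

\paragraph{Barrier proofs.}
Leverage score sampling uses $O(d\log d+d/\eps)$ labels; see~\cite{Mah11}.
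Chen and Price removed the logarithm with the randomized version, due to
Lee and Sun~\cite{LS15}, of the two-barrier sparsifier of Batson, Spielman
and Srivastava~\cite{BSS12}. They import its potential analysis and add a
bound on the effect of the noise.

The simplest earlier proof that we know is by Dolbeault and
Chkifa~\cite[Section~3]{DC24}, who keep only the lower barrier. They show
that the barrier stays below the spectrum, prove a trace inequality so that
the expected potential does not increase, deduce that the barrier probably
travels far enough, and then bound the noise separately. The present proof
replaces these steps by a rank-one update formula
(Lemma~\ref{lem:step}) and a short martingale inequality
(Lemma~\ref{lem:martingale}). The barrier method does give some things that
ours does not: the samples of~\cite{CP19} form a two-sided spectral
approximation, and~\cite{DC24} attains a fixed budget of $(1+o(1))d/\eps$
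as $\eps\to0$.

\paragraph{Unbiased estimators.}
Derezi\'nski and Warmuth~\cite{DW18} analyze volume sampling by removing
rows one at a time while preserving the least squares solution in
expectation. We follow this point of view. Derezi\'nski, Warmuth and
Hsu~\cite{DWH22} obtain an unbiased estimator satisfying~\eqref{eq:goal}
from $O(d\log d+d/\eps)$ labels. Theorem~\ref{thm:unbiased} has no
logarithm, but its sample size is random. We do not claim unbiasedness
under the fixed budget of Theorem~\ref{thm:main}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|l|l|}
\hline
 & \# labels & Unbiased & Method\\ \hline
Chen--Price \cite{CP19} & $O(d/\eps)$ & & two barriers\\ \hline
Dolbeault--Chkifa \cite{DC24} & $O(d/\eps)$ & & one barrier\\ \hline
Derezi\'nski et al.\ \cite{DWH22} & $O(d\log d+d/\eps)$ & yes
  & volume sampling\\ \hline
Theorem~\ref{thm:main} & $4d/\eps+8d$ & & second moment\\ \hline
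Theorem~\ref{thm:unbiased} & $d/\eps+4d$ (expected) & yes
  & second moment\\ \hline
\end{tabular}
\caption{Numbers of labels that suffice for the guarantee~\eqref{eq:goal}.}
\end{table}

\paragraph{Sources of the sampling rule.}
Our reweighting step is due to Bravo-Hermsdorff and
Gunderson~\cite[Section~3]{BG19}. They delete or reweight an edge of a
graph so that the Sherman--Morrison coefficient has mean zero, which
preserves the Laplacian pseudoinverse in expectation. Both the weight
$(1-\tau)/(p-\tau)$ and an analogue of the score $\|v\|^2$ used below
appear in their work, which evaluates the resulting graphs experimentally.
Similar weights reduce the bias of i.i.d.\ row
sampling~\cite{NLLM25,NGDL26}. Deciding on each row once, with an adaptive
probability and a bound on the expected sample size, is the format of the
online barrier algorithm of Cohen, Musco and Pachocki~\cite{CMP16}. Our
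contribution is to show that one pass of such reweighting steps, in
orthonormal coordinates and with suitable probabilities, solves active
regression and can be analyzed by second moments alone.

\paragraph{Organization.}
Section~\ref{sec:overview} explains the idea and
Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:martingale}
and~\ref{sec:algorithm} contain the complete proofs of
Theorems~\ref{thm:main} and~\ref{thm:unbiased}.
Section~\ref{sec:unknown} deduces Theorem~\ref{thm:unknown}.

\section{Proof Overview}\label{sec:overview}

Assume that $X$ has orthonormal columns. We start with weight $1$ on every
row, so that the weighted Gram matrix is $A=I$ and the weighted least
squares solution is $\beta=\beta^*$. Step $i$ chooses the final weight of
row $i$.

\paragraph{Changing one weight.}
A change in the weight of row $i$ moves $A^{-1}$ along a line and moves
$\beta$ along a line. The same scalar $\xi$ parametrizes both moves, and it
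does not depend on $y$. So, without seeing any label, we can randomize
between deleting the row and increasing its weight in such a way that
$\E[\xi]=0$. Then $A^{-1}$ and $\beta$ are martingales.

\paragraph{Bounding the error.}
The move of the residual $r=y-X\beta$ in step $i$ is proportional to its
$i$th coordinate. We keep the row with probability large enough that this
move has variance at most $\theta|r(i)|^2$, where $\theta\approx\eps$. The
second moment of each coordinate of a martingale grows with time. Hence the
total variance is at most a $\theta$ fraction of the expected \emph{final}
loss, which is therefore at most $1/(1-\theta)$ times the optimum.

\paragraph{Bounding the number of labels.}
The probability needed for row $i$ is roughly $1/\theta$ times the squared
norm of row $i$ of $XA^{-1}$. Each of the $d$ columns of $XA^{-1}$ starts
as a unit vector and obeys the same recursion as the residual. The same
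inequality thus shows that the probabilities sum to about $d/\theta$ in
expectation.

\section{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $r(i)$
for the $i$th coordinate of a vector $r$, and $e_j$ for the $j$th standard
basis vector. The conjugate transpose of $B$ is $B^\ct$, and the rows of
$X$ are $x_1^\ct,\dots,x_n^\ct$. For a random process, $\E_i$ denotes
expectation conditioned on its first $i$ steps. Running times count exact
arithmetic operations, square roots and biased coin flips.

We use the Sherman--Morrison formula in the following form, which can be
checked by multiplying out. If $A$ is Hermitian and invertible,
$v=A^{-1}x$, $\tau=x^\ct v$ and $1+s\tau\ne0$, then
\begin{equation}\label{eq:SM}
  (A+s\,xx^\ct)^{-1}=A^{-1}-\frac{s}{1+s\tau}\,vv^\ct .
\end{equation}

\section{A Second-Moment Bound for Martingales}\label{sec:martingale}

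In this section we bound a martingale whose $i$th step is controlled by its
$i$th coordinate.

\begin{lemma}\label{lem:martingale}
Let $\theta\in(0,1)$, and let $r_0,\dots,r_n\in\C^n$ be a martingale on a
finite probability space, with $r_0$ deterministic. If
$\E_{i-1}[\|r_i-r_{i-1}\|^2]\le\theta\,|r_{i-1}(i)|^2$ for every $i\in[n]$,
then
\[
  \sum_{i=1}^n\E\big[|r_{i-1}(i)|^2\big]
  \le\E\big[\|r_n\|^2\big]\le\frac{\|r_0\|^2}{1-\theta}.
\]
\end{lemma}

\begin{proof}
Since $r_{i-1}(i)=\E_{i-1}[r_n(i)]$, Jensen's inequality gives
$\E[|r_{i-1}(i)|^2]\le\E[|r_n(i)|^2]$. Summing over $i$ proves the first
inequality. Martingale increments are orthogonal, so
\[
  \E\big[\|r_n\|^2\big]
  =\|r_0\|^2+\sum_{i=1}^n\E\big[\|r_i-r_{i-1}\|^2\big]
  \le\|r_0\|^2+\theta\,\E\big[\|r_n\|^2\big]
\]
by the hypothesis and the first inequality. Rearranging proves the second.
\end{proof}

\section{A One-Pass Sampling Algorithm}\label{sec:algorithm}

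We now prove Theorems~\ref{thm:main} and~\ref{thm:unbiased}. For a given
$W_S$, the fitted vectors $X\beta^*$ and $X\wt\beta$ depend on $X$ only
through its column space. We may therefore replace the columns by an
orthonormal basis of that space, which takes time $O(nd^2)$ and does not
increase $d$. We may also discard zero rows, giving them weight $0$; this
changes neither minimizer and can only decrease $\|X\beta^*-y\|$. So we
assume
\[
  X^\ct X=\sum_{i=1}^n x_ix_i^\ct=I
  \qquad\text{and}\qquad x_i\ne0\text{ for all }i .
\]

\begin{algorithm}[H]
\caption{Delete or reweight each row once}\label{alg:onepass}
\begin{algorithmic}[1]
\Procedure{OnePass}{$X,\eps$}
\State $\theta=\eps/(1+\eps)$; \quad $A_0=I$.
\For{$i=1,\dots,n$}
  \State $v_i=A_{i-1}^{-1}x_i$; \quad $\tau_i=x_i^\ct v_i$; \quad
         $p_i=\min\{1,\ \tau_i+\|v_i\|^2/\theta\}$.
  \State If $p_i=1$, set $w_i=1$.
  \State Otherwise set $w_i=\dfrac{1-\tau_i}{p_i-\tau_i}$ with probability
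         $p_i$, and $w_i=0$ with probability $1-p_i$.
  \State $A_i=A_{i-1}+(w_i-1)\,x_ix_i^\ct$.
\EndFor
\State Return $S=\{i:w_i>0\}$ and $W_S=\diag(\sqrt{w_1},\dots,\sqrt{w_n})$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:onepass} has at most $2^n$ outcomes. The matrix $A_i$ is
the Gram matrix of the rows under the weights $(w_1,\dots,w_i,1,\dots,1)$.
For the analysis, fix $y$ and let $\beta_i$ be the least squares solution
under these weights. Thus $\beta_0=\beta^*$ and $\beta_n=\wt\beta$. The
next lemma describes one step.

\begin{lemma}\label{lem:step}
For every $i\in[n]$, the matrix $A_i$ is positive definite, and
\begin{align}
  A_i^{-1}&=A_{i-1}^{-1}-\xi_i\,v_iv_i^\ct,\label{eq:inverse}\\
  \beta_i&=\beta_{i-1}+\xi_i\,\big(y(i)-x_i^\ct\beta_{i-1}\big)\,v_i
  \label{eq:beta}
\end{align}
for a real random variable $\xi_i$ with $\E_{i-1}[\xi_i]=0$ and
$\E_{i-1}[\xi_i^2]\cdot\|v_i\|^2\le\theta$.
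\end{lemma}

We verify the lemma in Section~\ref{sec:step} and deduce the two theorems
in Section~\ref{sec:finish}.

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:step}

By induction $A_{i-1}$ is positive definite. We drop the subscript $i$ from
$x,v,\tau,p,w,\xi$. If $p=1$, nothing changes and we take $\xi=0$.
Otherwise $0<\tau<p<1$, so $w\ge0$ and $1+(w-1)\tau\ge1-\tau>0$. Now
\eqref{eq:SM} gives \eqref{eq:inverse} with
\[
  \xi=\frac{w-1}{1+(w-1)\tau}.
\]
In particular $A_i$ is an invertible Gram matrix with nonnegative weights,
so it is positive definite. The normal equations give
$A_i\beta_i=A_{i-1}\beta_{i-1}+(w-1)\,y(i)\,x$, that is,
\[
  A_i(\beta_i-\beta_{i-1})=(w-1)\big(y(i)-x^\ct\beta_{i-1}\big)\,x .
\]
Since $A_iv=(1+(w-1)\tau)\,x$, this proves \eqref{eq:beta}.

Substituting the two possible values of $w$, we find
\[
  \xi=\frac{1-p}{p(1-\tau)}\ \text{ with probability }p,
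  \qquad
  \xi=-\frac1{1-\tau}\ \text{ with probability }1-p .
\]
Hence $\E_{i-1}[\xi]=0$. Finally, $1-p\le1-\tau$ and $p\tau\le\tau$ give
\[
  \E_{i-1}[\xi^2]=\frac{1-p}{p(1-\tau)^2}
  \le\frac1{p(1-\tau)}\le\frac1{p-\tau}=\frac{\theta}{\|v\|^2}.
  \tag*{\qedsymbol}
\]

\subsection{Proofs of Theorems~\ref{thm:main}
and~\ref{thm:unbiased}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
Algorithm~\ref{alg:onepass} takes time $O(d^2)$ per row if it maintains
$A_i^{-1}$ by \eqref{eq:inverse}. Consider any one of the $d+1$ sequences
\[
  r_i=y-X\beta_i
  \qquad\text{or}\qquad
  r_i=XA_i^{-1}e_j\quad(j\in[d]).
\]
In the first case $r_{i-1}(i)=y(i)-x_i^\ct\beta_{i-1}$, and in the second
$r_{i-1}(i)=v_i^\ct e_j$. So \eqref{eq:beta} and \eqref{eq:inverse} give
the same recursion,
\[
  r_i=r_{i-1}-\xi_i\,r_{i-1}(i)\,Xv_i .
\]
As $\|Xv_i\|=\|v_i\|$, Lemma~\ref{lem:step} shows that each sequence is a
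martingale satisfying the hypothesis of Lemma~\ref{lem:martingale}. Note
that $1/(1-\theta)=1+\eps$.

For the first sequence we get $\E[X\wt\beta]=X\beta^*$ and
$\E[\|X\wt\beta-y\|^2]\le(1+\eps)\|X\beta^*-y\|^2$. The latter is
\eqref{eq:goal}, by the Pythagorean identity
\begin{equation}\label{eq:pythagoras}
  \|X\wt\beta-y\|^2=\|X\wt\beta-X\beta^*\|^2+\|X\beta^*-y\|^2 .
\end{equation}

The other sequences start at the unit vectors $Xe_j$, so
$\sum_i\E[|v_i^\ct e_j|^2]\le1+\eps$ for each $j$. Summing over $j$ gives
$\sum_i\E[\|v_i\|^2]\le(1+\eps)d$. Also $\E[A_{i-1}^{-1}]=I$ by
Lemma~\ref{lem:step}, so $\sum_i\E[\tau_i]=\sum_i\|x_i\|^2=d$. Therefore
\[
  \E[|S|]=\sum_{i=1}^n\E[p_i]\le d+\frac{(1+\eps)d}{\theta}
  =\frac d\eps+(3+\eps)d\le\frac d\eps+4d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Repeat \textsc{OnePass}$(X,\eps/2)$ independently until
$|S|\le4d/\eps+8d$. This uses no labels. By Theorem~\ref{thm:unbiased} and
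Markov's inequality, each run is accepted with probability at least $1/2$,
so we expect at most two runs. The output is distributed as a single run
conditioned on acceptance. This conditioning at most doubles the
expectation of the nonnegative variable $\|X\wt\beta-X\beta^*\|^2$, which
proves \eqref{eq:goal}. By Markov's inequality and \eqref{eq:pythagoras},
with probability at least $0.99$ we have
$\|X\wt\beta-y\|^2\le(1+100\eps)\|X\beta^*-y\|^2$. Taking square roots
gives the last claim.
\end{proof}

\section{Results for Unknown Distributions}\label{sec:unknown}

In this section we deduce Theorem~\ref{thm:unknown}. The reduction is the
one in~\cite{CP19}: run the algorithm for a fixed set of points on the
unlabeled sample, and compare its output with the fit to all the labels.
To bound $\Pr[\EE]$ we use a standard form of the matrix Chernoff bound.

\begin{theorem}[Consequence of Theorem~1.1 of \cite{Tro12}]\label{thm:chernoff}
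Let $Z_1,\dots,Z_n$ be independent positive semidefinite $d\times d$
matrices with $\E[Z_i]=I$ and $Z_i\preceq KI$. For $\eta\in(0,1)$, all
eigenvalues of $\frac1n\sum_iZ_i$ lie in $[1-\eta,1+\eta]$ with probability
at least $1-2d\,e^{-\eta^2n/(3K)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Draw $n=\lceil48K\ln(2d/\delta)+16K/\eps\rceil$ independent pairs
$(t_i,y_i)$, with the labels hidden. Form $X$ by evaluating any basis of
$\FF$ at $t_1,\dots,t_n$. Apply Theorem~\ref{thm:main} with parameter
$\eps/12$, and output the function $\wt f$ with coefficients $\wt\beta$.
This uses at most $48d/\eps+8d$ labels.

For the analysis, let $\phi_1,\dots,\phi_d$ be an orthonormal basis of
$\FF$ under $D$, and define the $n\times d$ matrix $\Phi(i,j)=\phi_j(t_i)$.
The hypothesis applied to $h=\sum_j\overline{\phi_j(t)}\,\phi_j$ gives
$\sum_j|\phi_j(t)|^2\le K$ for every $t$. The event $\EE$ says that the
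eigenvalues of $\frac1n\Phi^\ct\Phi$ lie in $[\frac34,\frac54]$. Applying
Theorem~\ref{thm:chernoff} with $\eta=1/4$ to the outer products of the
rows of $\Phi$ gives $\Pr[\EE]\ge1-\delta$.

Let $g(i)=y_i-f^*(t_i)$, and let $f'\in\FF$ minimize
$\sum_i|y_i-f'(t_i)|^2$. This minimum is at most $\|g\|^2$, and
$\E[\|g\|^2]=n\sigma^2$. Using the definition of $\EE$, and then
\eqref{eq:goal} conditionally on all $n$ pairs,
\[
  \E\big[1_\EE\,\|\wt f-f'\|_D^2\big]
  \le\frac4{3n}\,\E\Big[\sum_{i=1}^n|\wt f(t_i)-f'(t_i)|^2\Big]
  \le\frac4{3n}\cdot\frac\eps{12}\cdot n\sigma^2=\frac{\eps\sigma^2}9 .
\]

On $\EE$, the coefficient vector of $f'-f^*$ in the orthonormal basis is
$(\Phi^\ct\Phi)^{-1}\Phi^\ct g$. The vector $\Phi^\ct g$ is the sum of the
$n$ independent vectors $\big(\overline{\phi_j(t_i)}\,g(i)\big)_{j\in[d]}$.
Each has mean zero by the optimality of $f^*$, and expected squared norm at
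most $K\sigma^2$. Thus
\[
  \E\big[1_\EE\,\|f'-f^*\|_D^2\big]
  \le\Big(\frac4{3n}\Big)^2\cdot nK\sigma^2\le\frac{\eps\sigma^2}9 .
\]
Since $\|\wt f-f^*\|_D^2\le2\|\wt f-f'\|_D^2+2\|f'-f^*\|_D^2$ and
$\Pr[\EE]\ge1/2$, we conclude that
$\E[\|\wt f-f^*\|_D^2\mid\EE]\le\frac89\eps\sigma^2$.
\end{proof}

\begin{remark}
Suppose that $D$ is known, $\FF$ has an orthonormal basis
$\phi_1,\dots,\phi_d$ under $D$, and any point may be queried. Then neither
$K$ nor the conditioning is needed, by the usual leverage score change of
measure. Put $\kappa=\frac1d\sum_j|\phi_j|^2$, sample from the distribution
with density $\kappa$ relative to $D$, and divide all functions and labels
by $\sqrt\kappa$. Every $h\in\FF$ vanishes where $\kappa=0$. So norms in
$\FF$ are preserved, all risks decrease by the same nonnegative constant,
and Theorem~\ref{thm:unknown} applies on $\{\kappa>0\}$ with $K=d$. The
event $\EE$ can now be tested without labels, and we redraw the points
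until it holds. This gives $\E[\|\wt f-f^*\|_D^2]\le\eps\sigma^2$ from
$O(d/\eps)$ queries on an arbitrary domain.
\end{remark}

\begin{thebibliography}{NGDL26}

\bibitem[BG19]{BG19}
Gecia Bravo-Hermsdorff and Lee M. Gunderson.
A unifying framework for spectrum-preserving graph sparsification and
coarsening.
In \emph{NeurIPS}, 2019. arXiv:1902.09702.

\bibitem[BSS12]{BSS12}
Joshua Batson, Daniel A. Spielman, and Nikhil Srivastava.
Twice-Ramanujan sparsifiers.
\emph{SIAM Journal on Computing}, 41(6):1704--1721, 2012.

\bibitem[CMP16]{CMP16}
Michael B. Cohen, Cameron Musco, and Jakub Pachocki.
Online row sampling.
arXiv:1604.05448, 2016.

\bibitem[CP19]{CP19}
Xue Chen and Eric Price.
Active regression via linear-sample sparsification.
In \emph{COLT}, PMLR 99:663--695, 2019. arXiv:1711.10051.

\bibitem[DC24]{DC24}
Matthieu Dolbeault and Moulay Abdellah Chkifa.
Randomized least-squares with minimal oversampling and interpolation in
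general spaces.
\emph{SIAM Journal on Numerical Analysis}, 2024. arXiv:2306.07435.

\bibitem[DW18]{DW18}
Micha{\l} Derezi\'nski and Manfred K. Warmuth.
Reverse iterative volume sampling for linear regression.
\emph{Journal of Machine Learning Research}, 19, 2018.

\bibitem[DWH22]{DWH22}
Micha{\l} Derezi\'nski, Manfred K. Warmuth, and Daniel Hsu.
Unbiased estimators for random design regression.
\emph{Journal of Machine Learning Research}, 23(167):1--46, 2022.

\bibitem[LS15]{LS15}
Yin Tat Lee and He Sun.
Constructing linear-sized spectral sparsification in almost-linear time.
In \emph{FOCS}, pages 250--269, 2015.

\bibitem[Mah11]{Mah11}
Michael W. Mahoney.
Randomized algorithms for matrices and data.
\emph{Foundations and Trends in Machine Learning}, 3(2):123--224, 2011.

\bibitem[NGDL26]{NGDL26}
Chengmei Niu, Sachin Garg, Micha{\l} Derezi\'nski, and Zhenyu Liao.
Debiasing random oblique projections for subsampled OLS and fast CUR in
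high dimensions.
arXiv:2605.24955, 2026.

\bibitem[NLLM25]{NLLM25}
Chengmei Niu, Zhenyu Liao, Zenan Ling, and Michael W. Mahoney.
Fundamental bias in inverting random sampling matrices with application to
sub-sampled Newton.
arXiv:2502.13583, 2025.

\bibitem[Tro12]{Tro12}
Joel A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\end{thebibliography}

\end{document}
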